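\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fin}{\mathrm{Fin}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dfc}{\operatorname{def}}

\begin{document}

\title[A doubly exponential threshold for ideals]{A doubly exponential threshold for ideals in the turnpike theory of typical strongly expanding linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
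We determine how the problem of maximizing the ideal lower limit of a utility depends on the ideal. We consider bounded trajectories of $x_{n+1}=Ax_n-u_n$, where all eigenvalues of $A$ have modulus greater than $2$ and the control takes $k>|\det A|$ values. The results hold for almost every choice of these values and almost every viable initial state. For every continuous utility and every increasing-invariant ideal an optimal process exists. The optimal value is one of two entropy thresholds: the upper one if the ideal contains $\{2^{2^j}:j\in\N\}$, and the lower one otherwise. The thresholds can differ exactly when $|\det A|$ is the spectral radius of a non-negative integer matrix, and then they differ on a non-empty open set of data. When they differ, statistically optimal trajectories converge statistically to a turnpike set to which no trajectory converges in the ordinary sense. The least possible time spent away from this set during $n$ steps is of order $\log\log n$.
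\end{abstract}

\keywords{$\I$-convergence, statistical convergence, turnpike property, optimal control, discrete systems, entropy, self-affine sets}

\maketitle

\section{Introduction}

A turnpike theorem says that optimal trajectories stay near one distinguished regime for most of the time (see \cite{McK,Zas}). The words ``most of the time'' can be made precise by choosing an ideal $\I$ of negligible subsets of $\N$. The same ideal defines an optimality criterion, the $\I$-lower limit of the utilities $\phi(x_n)$.

Turnpike theorems for this criterion were proved by Mamedov and Pehlivan \cite{MP,PM} for statistical convergence, and by Das et al.\ \cite{Das} for matrix versions of it. Mammadov and Szuca \cite{MS} and Leonetti and Caprio \cite{LC} extended them to all ideals invariant under translations. These theorems assume that the utility of the best stationary point can be attained and that a function of Lyapunov type exists. The optimal value is then the same whichever ideal is used. That the ideal may matter is shown by specially built examples: an uncontrolled shift with one chosen initial point in \cite[Section~3]{MS}, and one chosen optimal path in \cite[Example~2.5]{LC}.

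This leaves two basic questions. Can the ideal change the optimal value for a natural system and a typical initial state? If it can, how large must the ideal be?

We answer both questions for linear systems $x_{n+1}=Ax_n-u_n$ with $k>|\det A|$ control values, when all eigenvalues of $A$ have modulus greater than $2$. The control values and the initial state are typical in the sense of Lebesgue measure, and the utility is an arbitrary continuous function. No convexity, reachability or Lyapunov condition is imposed. On the class of increasing-invariant ideals the optimal value takes at most two values, and the choice between them depends only on whether
$$\Lambda=\{2^{2^j}:j\in\N\}$$
belongs to the ideal.

For an illustration take $x_{n+1}=3x_n-u_n$ with three control values in $(-1,1)$ and a fourth one above $100$. For almost all such values, and almost all initial states which admit a bounded trajectory, every trajectory has $\limsup|x_n|>25$. Yet some trajectory has statistical upper limit of $|x_n|$ below $1/2$. It uses the large control $\log_2\log n+O(1)$ times in $n$ steps, and no bounded trajectory improves on this by more than a constant.

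Several ingredients of the proofs come from other fields.
\begin{itemize}
\item The rate $\log|\det A|$ is known from data rate theorems \cite{CK,NEMM}. The exact number of bits needed for stabilization is found in \cite{KPRS}, where the control values can be adapted. Here they are given in advance.
\item The law $\log_2\log n$ is a deterministic counterpart of Bramson's theorem \cite{Bra} on the minimal displacement of a critical branching random walk, which suggested it.
\item We use transversality as in \cite{Fal,JPS,Sol}, and a density argument of Peres, Simon and Solomyak \cite{PSS}.
\item The lower bound needs a volume estimate of the kind studied in Buffon's needle problem; see \cite{NPV,PS}, and \cite{Four,JMMR,Mar} for recent work. Those papers concern projections of Cantor sets onto lines. We need graph-directed self-affine sets in $\R^m$, but only for almost every parameter, and we prove this version in full.
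\end{itemize}

Section~\ref{sec:ideals} introduces two classes of ideals, and Section~\ref{sec:problem} states the control problem. The main results are in Section~\ref{sec:main}. Sections~\ref{sec:graphs}--\ref{sec:corrections} develop the tools, and Section~\ref{sec:proofs} completes the proofs.

\section{Two classes of ideals}\label{sec:ideals}

All ideals on $\N=\{1,2,\ldots\}$ are assumed to be proper and to contain the ideal $\fin$ of finite sets. For $S\subset\N$ put $S(n)=\#(S\cap[1,n])$. For a real sequence $(y_n)$ let
$$\I\text{-}\liminf y_n=\sup\{r\in\R:\{n:y_n<r\}\in\I\}.$$
The \emph{$\I$-cluster set} $\Gamma_\I(x)$ of a sequence $x$ in $\R^m$ consists of the points $\zeta$ such that $\{n:\|x_n-\zeta\|<\varepsilon\}\notin\I$ for all $\varepsilon>0$. Suppose that $x$ is bounded and $T$ is compact. Then $\Gamma_\I(x)\subset T$ holds exactly when $\{n:\dist(x_n,T)\ge\varepsilon\}\in\I$ for all $\varepsilon>0$ (see \cite[Section~2]{MS}).

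We will use two conditions, which exclude each other.
\begin{itemize}
\item[$(I^-)$:] $\liminf_n S(n)/\log\log n=0$ for every $S\in\I$.
\item[$(I^+)$:] $\liminf_n S(n)/n=0$ for every $S\in\I$, and $\I$ contains every set $\{n_1<n_2<\ldots\}$ with $n_{j+1}\ge n_j^{3/2}$ for all $j$.
\end{itemize}

\begin{example}\label{ex:ideals}
The ideal $\fin$ satisfies $(I^-)$. The other four standard examples in \cite{MS} satisfy $(I^+)$. They are the ideals $\I_d$ and $\I_{log}$ of sets of asymptotic and of logarithmic density zero, the ideal $\I_{1/n}$ of sets with a convergent sum of reciprocals, and the ideal $\mathcal W$ of sets without arbitrarily long arithmetic progressions. For $\mathcal W$ the first half of $(I^+)$ follows from Szemer\'edi's theorem.
\end{example}

\begin{definition}[see \cite{KPST}]
An ideal $\I$ is \emph{increasing-invariant} if $S'\in\I$ whenever $S\in\I$ and $S'(n)\le S(n)$ for all $n$.
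\end{definition}

\begin{lemma}\label{le:dichotomy}
An increasing-invariant ideal $\I$ is invariant under translations. It satisfies $(I^+)$ if $\Lambda\in\I$, and $(I^-)$ if $\Lambda\notin\I$.
\end{lemma}

\begin{proof}
Suppose that $S\in\I$, $q\in\N$ and $S'(n)\le q(S(n)+1)$ for all $n$. Remove the first $q$ elements of $S'$ and distribute the others cyclically among $q$ sets. Each of these has counting function at most $S(n)$. Hence $S'\in\I$.

This applies to translates of $S$. It also shows that $\I$ has no member of positive lower density, because $\N\notin\I$. Finally, $\Lambda(n)=\log_2\log n+O(1)$, and the sets described in $(I^+)$ have counting function $O(\log\log n)$. So $\Lambda\in\I$ implies $(I^+)$, and failure of $(I^-)$ implies $\Lambda\in\I$.
\end{proof}

\section{Optimal control problem and main assumptions}\label{sec:problem}

Let $A$ be a real $m\times m$ matrix and put $\beta=|\det A|$. For $\bb=(b_1,\ldots,b_k)\in(\R^m)^k$ consider the problem
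$$x_{n+1}=Ax_n-u_n,\quad x_1=\zeta^0,\quad u_n\in\{b_1,\ldots,b_k\},\eqno(*)$$
$$J_\I(x)=\I\text{-}\liminf\phi(x_n)\to\max,\eqno(**)$$
where $\phi$ is continuous. Only bounded solutions of $(*)$ are admitted as \emph{trajectories}, and a trajectory together with its control is a \emph{process}. The other solutions tend to infinity. The supremum of $J_\I$ is denoted by $V_\I$. Throughout we assume:
\begin{itemize}
\item[$(A1)$:] every eigenvalue of $A$ has modulus greater than $2$;
\item[$(A2)$:] $k>\beta$.
\end{itemize}

Let $\Omega=\{1,\ldots,k\}^\N$, let $\sigma$ be the shift, and put
$$\pi\omega=\sum_{j\ge1}A^{-j}b_{\omega_j},\qquad X=\pi\Omega.$$
The control $u_n=b_{\omega_n}$ gives a bounded solution if and only if $\pi\omega=\zeta^0$, and then $x_n=\pi\sigma^{n-1}\omega$. We call $\omega$ the \emph{code} of the process. Thus the compact set $X$ is the set of viable initial states, and it contains all trajectories. We regard $\phi$ as an element of $C(X)$.

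For $r\in\R$ let
$$\Sigma_r=\{\omega\in\Omega:\phi(\pi\sigma^n\omega)\ge r\text{ for all }n\ge0\}.$$
Let $h(r)$ be the topological entropy of this subshift, with $h(r)=-\infty$ if it is empty. The function $h$ does not increase. By $(A2)$ the two thresholds
$$r^-=\sup\{r:h(r)>\log\beta\},\qquad r^+=\sup\{r:h(r)\ge\log\beta\}$$
are finite. They satisfy $r^-\le r^+$, they do not depend on $\zeta^0$, and both are $1$-Lipschitz functions of $\phi\in C(X)$.

If $r^-<r^+$, we define the \emph{turnpike} $T^\star$ as the union of the sets $\pi(\operatorname{supp}\nu)$, where $\nu$ runs over the ergodic measures of maximal entropy of $\Sigma_{r^+}$.

\section{Main results}\label{sec:main}

We write $|E|$ for the Lebesgue measure of a set $E$. The proofs of the results of this section are completed in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:value}
Assume $(A1)$ and $(A2)$. For almost every $\bb$ we have $|X|>0$, and there is a set $X_0\subset X$ with $|X\setminus X_0|=0$ such that the following holds for every $\zeta^0\in X_0$, every $\phi\in C(X)$ and every ideal $\I$.
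\begin{enumerate}
\item If $\I$ satisfies $(I^-)$, then $V_\I=r^-$.
\item If $\I$ satisfies $(I^+)$, then $V_\I=r^+$.
\end{enumerate}
In both cases an optimal process exists.
\end{theorem}

Lemma~\ref{le:dichotomy} now gives the threshold announced in the introduction.

\begin{corollary}\label{cor:threshold}
Under the assumptions of Theorem~\ref{thm:value}, let $\I$ be increasing-invariant. Then an optimal process exists, $V_\I=r^+$ if $\Lambda\in\I$, and $V_\I=r^-$ if $\Lambda\notin\I$.
\end{corollary}

When the ideal matters, the turnpike property holds in the statistical sense and fails in the classical one.

\begin{theorem}\label{thm:turnpike}
Assume $(A1)$ and $(A2)$. For almost every $\bb$, almost every $\zeta^0\in X$ and every $\phi\in C(X)$ with $r^-<r^+$, the following holds.
\begin{enumerate}
\item $T^\star$ is a non-empty compact set with $|T^\star|=0$.
\item Let $\I\subset\I_d$ satisfy $(I^+)$, and let $x$ be optimal for $J_\I$. Then $\Gamma_{\I_d}(x)\subset T^\star$. If $\Sigma_{r^+}$ has only one measure of maximal entropy $\nu$, then $\Gamma_{\I_d}(x)=T^\star$ and $\frac1n\sum_{i\le n}\delta_{x_i}\to\pi_*\nu$ weakly.
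\item There are $\varepsilon,c>0$ such that every trajectory satisfies
$$\#\{i\le n:\dist(x_i,T^\star)\ge\varepsilon\}\ge c\log\log n$$
for all large $n$.
\item There is a trajectory which is optimal for all ideals satisfying $(I^+)$, and for which this count is $O(\log\log n)$ for each $\varepsilon>0$.
\end{enumerate}
The set of $\phi$ with $r^-<r^+$ is open in $C(X)$, and the uniqueness required in $(2)$ holds on an open dense subset of it.
\end{theorem}

If $\beta$ is an integer, the number of corrections can be found up to an additive constant.

\begin{theorem}\label{thm:loglog}
Assume $(A1)$, $(A2)$ and $\beta\in\N$. For almost every $\bb$ and almost every $\zeta^0\in X$ there is a constant $C$ with the following property. Every process satisfies
$$\#\{i\le n:u_i\notin\{b_1,\ldots,b_\beta\}\}\ge\log_2\log n-C\qquad(n\ge2),$$
and for some process this count is at most $\log_2\log n+C$ for all $n\ge2$.
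\end{theorem}

The next result says for which matrices the two thresholds can differ.

\begin{proposition}\label{pr:gap}
Assume $(A1)$. If $\beta$ is the spectral radius of a non-negative integer matrix, then there are $k>\beta$, a continuous $\phi\colon\R^m\to\R$ and a non-empty open set of $\bb$ on which $r^+-r^-\ge1$. Otherwise $r^-=r^+$ for all $k>\beta$, all $\bb$ and all $\phi$.
\end{proposition}

The first case includes every integer matrix $A$ satisfying $(A1)$, and the gap persists under small uniform perturbations of $\phi$. We make no claim about a unique turnpike when $r^-=r^+$.

\begin{example}
Let $m=1$, $A=3$, $b_1,b_2,b_3\in(-1,1)$, $b_4>2$ and $\phi(x)=-|x|$. A trajectory with $|x_n|<b_4/4$ for all $n$ cannot use $b_4$. Hence $r^-\le-b_4/4$, while $r^+=-\frac12\max_{i\le3}|b_i|$. The turnpike is the self-similar set with ratio $1/3$ and digits $b_1,b_2,b_3$. This is the example from the introduction.
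\end{example}

\begin{example}
The strict inequality in $(A1)$ is needed. Let $m=1$, $A=2$, $-1<b_1<b_2<1$, $b_3>3$ and $\phi(x)=-|x|$. Then $r^-\le-b_3/3<-1$. But from every $\zeta^0\in[b_1,b_2]$ one can stay in $[b_1,b_2]$ forever, so $V_\fin>-1$.
\end{example}

\subsection{Special cases}
Let $A$, $k$, $\bb$ and $\zeta^0$ be as in Theorem~\ref{thm:value}.

\subsubsection*{Classical and statistical convergence}
By Example~\ref{ex:ideals},
$$V_\fin=r^-,\qquad V_{\mathcal W}=V_{\I_{1/n}}=V_{\I_d}=V_{\I_{log}}=r^+.$$

\subsubsection*{Summable ideals}
Let $f>0$ be non-increasing with $\sum f(n)=\infty$. The ideal $\{S:\sum_{n\in S}f(n)<\infty\}$ is increasing-invariant. Its value is $r^+$ if $\sum_jf(2^{2^j})<\infty$, and $r^-$ otherwise. For $f(n)=(\log\log(n+2))^{-s}$ this gives $r^+$ when $s>1$ and $r^-$ when $0<s\le1$.

\section{Self-affine sets defined by graphs}\label{sec:graphs}

By $(A1)$ we can choose coordinates in which $\|A^{-1}\|\le1/2$ for the Euclidean norm. Let $B$ be the closed unit ball and $\BB=B^k$. The theorems are invariant under scaling of $\bb$, so it suffices to prove them for $\bb\in\BB$. In what follows ``almost every $\bb$'' refers to $\BB$, and then $X\subset B$. The matrix $A$ acts on $(\R^m)^k$ coordinatewise, and $\gamma$ is the standard Gaussian measure on that space.

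Constants $C,c>0$ and $\kappa\in(0,1)$ may change from line to line. They may depend on $A$, $k$ and the graphs involved, and on $\bb$ once it is fixed.

The sets $A^{-n}B$ are nested, convex and symmetric, and their diameters tend to zero. So Vitali's covering lemma and Lebesgue's density theorem hold for their translates, with the usual proofs. The same is true of $A^{-n}\BB$. Density points are understood in this sense.

For a word $w$ of length $|w|=n$ let $[w]\subset\Omega$ be its cylinder. For two words of length $n$ put
$$c_w=\sum_{j\le n}A^{-j}b_{w_j},\qquad \tau_{w,w'}=A^n(c_w-c_{w'}).$$
Then $\pi(w\omega)=c_w+A^{-n}\pi\omega$ and $|\pi[w]|=\beta^{-n}|X|$.

A \emph{graph} will mean a finite strongly connected directed multigraph $G$ with at least one edge. Its edges carry labels from $\{1,\ldots,k\}$, and edges leaving the same vertex have different labels. There are countably many graphs. Let $\beta_G$ be the spectral radius of the adjacency matrix. We call $G$ \emph{critical} if $\beta_G=\beta$, and \emph{supercritical} if $\beta_G>\beta$.

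Let $\cL_n(v)$ be the set of labels of paths of length $n$ from a vertex $v$. The path labelled $w$ ends at a vertex denoted by $vw$. Let $Z_v\subset\Omega$ be the set of labels of infinite paths from $v$, and put
$$Z_G=\bigcup_vZ_v,\qquad K_v=\pi Z_v,\qquad K_G=\pi Z_G.$$
Let $(\rho_v)$ be a positive right eigenvector of the adjacency matrix. The formula
$$\mu_v[w]=\beta_G^{-n}\rho_{vw}/\rho_v,\qquad w\in\cL_n(v),$$
defines a Markov probability measure on $Z_v$. We have $c\le\beta_G^n\mu_v[w]\le C$, and hence $\#\cL_n(v)\le C\beta_G^n$.

\begin{lemma}\label{le:trans}
Let $\omega,\omega'\in\Omega$ have different first letters, and write
$$L\bb=\pi\omega-\pi\omega'=\sum_{a=1}^kp_a(A)b_a,\qquad p_a(z)=\sum_jz^{-j}(1_{\omega_j=a}-1_{\omega'_j=a}).$$
Then $\|p_a(A)\|\le1$ for all $a$, and $\|p_{\omega_1}(A)^{-1}\|\le C$. The images under $L$ of $\gamma$ and of Lebesgue measure on $2\BB$ have densities bounded by $C$. The same holds for $L\bb=c_w-c_{w'}$, where $w,w'$ have equal length and different first letters.
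\end{lemma}

\begin{proof}
The first bound is clear. For an eigenvalue $\lambda$ of $A$,
\begin{equation}\label{eq:trans}
|p_{\omega_1}(\lambda)|\ge|\lambda|^{-1}\Bigl(1-\frac1{|\lambda|-1}\Bigr)>0.
\end{equation}
So $|\det p_{\omega_1}(A)|\ge c$, which gives the second bound. For the densities, integrate first in $b_{\omega_1}$.
\end{proof}

Fix an even Lipschitz function $\psi$ with $1_B\le\psi\le1_{2B}$, and put $\psi_n(y)=\beta^n\psi(A^ny)$. For a probability measure $\nu$ on $\Omega$ let
$$\cE_n(\nu)=\iint\psi_n(\pi\omega-\pi\omega')\,d\nu(\omega)\,d\nu(\omega').$$
Consider a pair whose longest common prefix has length $i<n$. By Lemma~\ref{le:trans}, the $\gamma$-integral of the integrand is at most $C\beta^i$. For the remaining pairs it is at most $\beta^n$. Therefore
\begin{equation}\label{eq:mean}
\int\cE_n(\nu)\,d\gamma\le C\sum_{i=0}^n\beta^i\max_{|w|=i}\nu[w].
\end{equation}
Partition $\R^m$ into congruent cubes $Q$ of diameter $1$. Then
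\begin{equation}\label{eq:cubes}
\beta^n\sum_Q\bigl(\pi_*\nu(A^{-n}Q)\bigr)^2\le\cE_n(\nu).
\end{equation}
By the Cauchy--Schwarz inequality, at least $\beta^n/\cE_n(\nu)$ of the sets $A^{-n}Q$ have positive mass. So if $\nu$ is carried by a compact set $F$, then
\begin{equation}\label{eq:CS}
|\pi F+A^{-n}B|\ge c/\cE_n(\nu).
\end{equation}

\begin{lemma}\label{le:positive}
Suppose that $\nu$ is carried by a compact set $F$ and $\sum_n\beta^n\max_{|w|=n}\nu[w]<\infty$. Then $|\pi F|>0$ for almost every $\bb$. In particular, $|K_G|>0$ for almost every $\bb$ if $G$ is supercritical.
\end{lemma}

\begin{proof}
By \eqref{eq:mean} and Fatou's lemma, $\liminf\cE_n(\nu)<\infty$ almost everywhere. The left side of \eqref{eq:CS} decreases to $|\pi F|$. For the last claim take $\nu=\mu_v$.
\end{proof}

\begin{lemma}\label{le:steer}
Let $v_0$ be a vertex of $G$, and let $E\subset K_{v_0}$ be compact with $|E|>0$. Then almost every point of $K_G$ can be steered into $E$ in a positive number of steps without leaving $K_G$.
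\end{lemma}

\begin{proof}
Let $E'$ be the union of the sets $c_w+A^{-|w|}E$ over the labels $w$ of non-empty paths ending at $v_0$. Every point of $E'$ can be steered as required.

Let $\zeta=\pi\omega$ with $\omega\in Z_G$, and let $n\ge1$. Follow the path of $\omega$ for $n$ steps, and then go to $v_0$ in boundedly many steps. This shows that $|E'\cap(\zeta+2A^{-n}B)|\ge c\beta^{-n}|E|$. So no point of $K_G$ is a density point of $K_G\setminus E'$, and this set is null.
\end{proof}

The next proof adapts the method of \cite{PSS}.

\begin{lemma}\label{le:null}
If $G$ is critical, then $|K_G|=0$ for almost every $\bb$.
\end{lemma}

\begin{proof}
Fix $\bb$ with $|K_G|>0$. By strong connectivity, $|K_v|>0$ for every $v$.

{\bf 1.} We have $K_v=\bigcup_{w\in\cL_n(v)}(c_w+A^{-n}K_{vw})$, and so $\beta^n|K_v|\le\sum_w|K_{vw}|$. Summing against a positive left eigenvector of the adjacency matrix shows that all these inequalities are equalities. Hence
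$$|(K_{vw}+\tau_{w,w'})\cap K_{vw'}|=0\quad\text{for distinct }w,w'\in\cL_n(v).$$
For any vertices $v',v''$ the function $y\mapsto|(K_{v'}+y)\cap K_{v''}|$ is continuous and has positive integral. So it is positive on an open ball $O(v',v'')$ with rational centre and radius. Thus $\bb$ belongs to the closed set
$$P(O)=\{\bb':\tau_{w,w'}(\bb')\notin O(vw,vw')\text{ for all }v,n\text{ and distinct }w,w'\in\cL_n(v)\}.$$
There are countably many families $O$ of rational balls. It therefore suffices to show that $\bb$ is not a density point of $P(O)$.

{\bf 2.} We claim that some $Z_v$ contains $\omega,\omega'$ with $\omega_1\ne\omega_1'$ and $\pi\omega=\pi\omega'$. Suppose not. Then $\pi$ is injective on each $Z_v$, so each $K_v$ is totally disconnected. By compactness there is $\varepsilon\in(0,1)$ with $\|\pi\omega-\pi\omega'\|>\varepsilon$ whenever $\omega,\omega'$ lie in the same $Z_v$ and $\omega_1\ne\omega_1'$.

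Let $\zeta=\pi\omega$, $\omega\in Z_v$, be a density point of $K_v$. Put $v_n=v\omega_1\ldots\omega_n$ and $\zeta_n=\pi\sigma^n\omega$. By the choice of $\varepsilon$,
$$A^n(K_v-\zeta)\cap\varepsilon B\subset K_{v_n}-\zeta_n.$$
Hence $|(\zeta_n+\varepsilon B)\setminus K_{v_n}|\to0$. Along a subsequence, $v_n$ is a constant $v'$ and $\zeta_n$ converges. Then the closed set $K_{v'}$ contains a ball, a contradiction.

{\bf 3.} Let $w,w'$ be the prefixes of length $n$ of the two sequences from the claim. Then $\|\tau_{w,w'}(\bb)\|\le2$, and
$$\tau_{w,w'}(\bb+A^{-n}\by)=\tau_{w,w'}(\bb)+L\by$$
with $L$ as in Lemma~\ref{le:trans}. Choose all coordinates of $\by$ except $y_{w_1}$ freely in $B$, and solve for $y_{w_1}$. We find that the right side lies in $O(vw,vw')$ for a set of $\by\in C\BB$ of measure at least $c$. The constants do not depend on $n$. So $\bb$ is not a density point of $P(O)$.
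\end{proof}

\section{Volume at the critical entropy}\label{sec:volume}

In this section $G$ is a fixed critical graph. We prove a quantitative form of Lemma~\ref{le:null}.

\begin{proposition}\label{pr:volume}
For almost every $\bb$ there is a constant $C$ such that
$$|K_G+2A^{-n}B|\le C(\log n)^3/n\qquad(n\ge2).$$
\end{proposition}

For vertices $v,v'$ and $j\ge0$ define
$$R_j^{v,v'}(y)=\iint\psi_j(y+\pi\omega-\pi\omega')\,d\mu_v(\omega)\,d\mu_{v'}(\omega'),\qquad\Delta_j^{v,v'}=R_{j+1}^{v,v'}-R_j^{v,v'}.$$
The kernel of $\Delta_j^{v,v'}$ is $g_j=\psi_{j+1}-\psi_j$. We have $g_j(y)=\beta^jg_0(A^jy)$, where $g_0$ is even, Lipschitz, supported in $2B$, and has integral zero. For $\bb\in\BB$ the function $\Delta_j^{v,v'}$ is supported in $4B$.

We first show that $\Delta_j$ is exponentially small. The gain comes from the absence of long arithmetic progressions, an idea used for additive energy in \cite{DZ}. Fix an eigenvalue $\lambda$ of $A$. Give $\mathbb C^k$ the maximum norm and the standard basis $e_1,\ldots,e_k$, and put $\Pi\omega=\sum_{j\ge1}\lambda^{-j}e_{\omega_j}$. By \eqref{eq:trans} there is $c_0>0$, the same for all eigenvalues, such that
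\begin{equation}\label{eq:ultra}
c_0|\lambda|^{-i}\le\|\Pi\omega-\Pi\omega'\|\le|\lambda|^{-i}
\end{equation}
whenever the longest common prefix of $\omega,\omega'$ has length $i$. Fix an integer $M>2+3/c_0$.

\begin{lemma}\label{le:porous}
Let $\omega,\omega'$ have law $\mu_v$, and let $\eta^1,\xi^1,\ldots,\eta^M,\xi^M$ have law $\mu_{v'}$, all independent. Put $W=\sum_i(\Pi\eta^i-\Pi\xi^i)$. Then
$$\mathbb P\bigl(\|\Pi\omega-\Pi\omega'+W\|\le|\lambda|^{-n}\bigr)\le C\kappa^n\beta^{-n}.$$
\end{lemma}

\begin{proof}
By \eqref{eq:ultra}, any points $y_0,\ldots,y_M\in\Pi\Omega$ satisfy
$$\|y_M-y_0\|\le c_0^{-1}\max_i\|y_i-y_{i-1}\|.$$
Hence every progression $y,y+z,\ldots,y+Mz$ with $z\ne0$ has a term at distance more than $\|z\|$ from $\Pi\Omega$. Indeed, otherwise we would get $M-2\le3/c_0$.

Condition on $\omega$ and on the first $t$ letters of all $\eta^i,\xi^i$. The paths $\eta^i$ have then reached vertices in the same cyclic class of $G$. So they can be led to a common vertex in exactly $q_0$ steps, where $q_0$ depends only on $G$. Since $\beta>1$, we can fix for each vertex two distinct label sequences $\alpha,\alpha'$ starting there. Continue some of the $\eta^i$ by $\alpha$ and the others by $\alpha'$, and fix any continuation of the $\xi^i$.

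The resulting values of $\Pi\omega+W$ form a progression with $M+1$ terms, whose step has norm at least $c_1|\lambda|^{-t}$ for a constant $c_1>0$. So one of these continuations gives $\dist(\Pi\omega+W,\Pi\Omega)>c_1|\lambda|^{-t}$.

Choose $q$ with $(2M+1)|\lambda|^{-q}\le c_1$. With conditional probability at least $c$, the next $q$ letters of all $2M$ paths agree with that continuation. In this case the distance exceeds $|\lambda|^{-t-q}$, whatever the later letters are. Applying this for $t=0,q,2q,\ldots$ gives
$$\mathbb P\bigl(\dist(\Pi\omega+W,\Pi\Omega)\le|\lambda|^{-n}\bigr)\le(1-c)^{\lfloor n/q\rfloor}.$$
Finally, fix $\omega$ and $W$. By \eqref{eq:ultra}, the sequences $\omega'$ for which the event of the lemma occurs lie in one cylinder of length at least $n-C$. Its measure is at most $C\beta^{-n}$.
\end{proof}

\begin{lemma}\label{le:smooth}
There is $\kappa_0\in(0,1)$ such that almost every $\bb$ belongs to one of the compact sets
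$$P_D=\{\bb\in\BB:\|\Delta_j^{v,v'}\|_{L^1}\le D\kappa_0^j\text{ for all }j,v,v'\},\qquad D\in\N.$$
\end{lemma}

\begin{proof}
Let $f_v$ be the Fourier transform of $\pi_*\mu_v$. For an integer $s\ge0$ put
$$I_s=\iint|\widehat{g_j}(\theta)|^2|f_v(\theta)|^2|f_{v'}(\theta)|^{2s}\,d\theta\,d\gamma(\bb).$$
By Plancherel's theorem and H\"older's inequality,
$$\int\|\Delta_j^{v,v'}\|_{L^2}^2\,d\gamma=CI_1\le CI_0^{1-1/M}I_M^{1/M}.$$
For $s\le M$, Fourier inversion gives
$$I_s=C\,\mathbb E\int(g_j*g_j)(Y_s)\,d\gamma,\qquad Y_s=\pi\omega-\pi\omega'+\sum_{i\le s}(\pi\eta^i-\pi\xi^i),$$
with the random paths of Lemma~\ref{le:porous}. Since $|g_j*g_j|\le C\beta^j1_{4A^{-j}B}$, the proof of \eqref{eq:mean} gives $I_0\le C(j+1)$.

To estimate $I_M$, fix the paths and write $Y_M=\sum_ap_a(A)b_a$, where the $p_a$ are power series in $z^{-1}$ with bounded coefficients. Under $\gamma$ this is a Gaussian vector with bounded covariance. Let $\mathcal D$ be the square root of the determinant of the covariance, and put $p=(p_1,\ldots,p_k)$. If $\lambda_1,\ldots,\lambda_m$ are the eigenvalues of $A$, then
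$$\mathcal D\ge\prod_{i=1}^m\|p(\lambda_i)\|.$$
To see this, put $A$ in upper triangular form by a unitary change of basis. By the Cauchy--Binet formula, $\mathcal D$ is at least the modulus of any maximal minor of $(p_1(A),\ldots,p_k(A))$. Taking the $i$-th column of $p_{a_i}(A)$ for each $i$ gives the minor $\pm\prod_ip_{a_i}(\lambda_i)$, and the $a_i$ are arbitrary.

For each eigenvalue, $p(\lambda)=\Pi\omega-\Pi\omega'+W$. Since $\prod|\lambda_i|=\beta$, Lemma~\ref{le:porous} gives $\mathbb P(\mathcal D\le\beta^{-n})\le C\kappa^n\beta^{-n}$. So $\mathbb E\,\mathcal D^{-1-\varepsilon}<\infty$ for some $\varepsilon\in(0,1)$.

The covariance is bounded, so its least eigenvalue is at least $c\mathcal D^2$. Hence the density of $Y_M$ is bounded by $C\mathcal D^{-1}$, and its Lipschitz constant is at most $C\mathcal D^{-2}$. The function $g_j*g_j$ has integral zero, bounded $L^1$ norm, and support in $2^{2-j}B$. Therefore
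$$\Bigl|\int(g_j*g_j)(Y_M)\,d\gamma\Bigr|\le C\min(\mathcal D^{-1},2^{-j}\mathcal D^{-2})\le C2^{-\varepsilon j}\mathcal D^{-1-\varepsilon}.$$
Thus $I_M\le C2^{-\varepsilon j}$, and $\int\|\Delta_j^{v,v'}\|_{L^2}^2\,d\gamma\le C\kappa^j$. It follows that the series $\sum_j\kappa^{-j/2}\|\Delta_j^{v,v'}\|_{L^2}^2$ converges almost everywhere. Since the supports lie in $4B$, we can take $\kappa_0=\kappa^{1/4}$.
\end{proof}

We need the values of $\Delta_j$ at the points $\tau_{w,w'}$, which move with $\bb$. A very small change of $\bb$ moves these points a long way while $\Delta_j$ hardly changes. This is a local linearization in the spirit of \cite{HS}.

\begin{lemma}\label{le:offsets}
For almost every $\bb$ there are $C$ and $\kappa\in(0,1)$ such that for all $v$, $n\ge1$ and $j\ge0$,
$$\beta^{-n}\sum_{\substack{w,w'\in\cL_n(v)\\w\ne w'}}|\Delta_j^{vw,vw'}(\tau_{w,w'})|\le Cn^3\kappa^j.$$
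\end{lemma}

\begin{proof}
Fix $D$; constants may now depend on it. Let $w,w'\in\cL_n(v)$ have longest common prefix of length $i<n$. We claim that
\begin{equation}\label{eq:onepair}
\int_{P_D}|\Delta_j^{vw,vw'}(\tau_{w,w'})|\,d\bb\le C\beta^{i-n}\kappa^j.
\end{equation}
Choose $\delta>0$ with $(8\beta)^\delta\le2$, and put $t=\lfloor\delta j\rfloor$ and $s=j-t$. Conditioning on the first $s$ letters gives
\begin{equation}\label{eq:extend}
\Delta_j^{vw,vw'}(\tau_{w,w'})=\beta^s\sum_{|\alpha|=|\alpha'|=s}\mu_{vw}[\alpha]\,\mu_{vw'}[\alpha']\,\Delta_t^{vw\alpha,vw'\alpha'}(\tau_{w\alpha,w'\alpha'}).
\end{equation}
Fix $\alpha,\alpha'$ and abbreviate the last factor to $\Delta_t^{\bb}(\tau(\bb))$. Put $\ell=n-i+s$. Then $\tau(\bb)=A^\ell L\bb$, with $L$ as in Lemma~\ref{le:trans}. In particular $\tau(\bb+A^{-\ell}\by)=\tau(\bb)+L\by$. On the other hand, if $\bb'-\bb''\in2A^{-\ell}\BB$, then the Lipschitz property of $g_0$ gives
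\begin{equation}\label{eq:frozen}
\|\Delta_t^{\bb'}-\Delta_t^{\bb''}\|_\infty\le C\beta^t2^{t-\ell}\le C2^{-t}.
\end{equation}

Put $\Phi(\bb)=1_{P_D}(\bb)|\Delta_t^{\bb}(\tau(\bb))|$. We have
$$\int\Phi\,d\bb=\frac1{|\BB|}\int_{2\BB}\int_{\BB}\Phi(\bb+A^{-\ell}\by)\,d\by\,d\bb.$$
The inner integral vanishes unless $\|\tau(\bb)\|\le6$. By Lemma~\ref{le:trans}, this restricts $\bb$ to a set of measure at most $C\beta^{-\ell}$. If the inner integral does not vanish, choose $\bb_0\in P_D\cap(\bb+A^{-\ell}\BB)$. By \eqref{eq:frozen} and Lemma~\ref{le:trans}, it is at most
$$\int_{\BB}|\Delta_t^{\bb_0}(\tau(\bb)+L\by)|\,d\by+C2^{-t}\le C(\kappa_0^t+2^{-t}).$$
So $\int\Phi\,d\bb\le C\beta^{-\ell}\kappa^j$. Together with \eqref{eq:extend} this proves \eqref{eq:onepair}.

For each $i$ there are at most $C\beta^{2n-i}$ pairs $w,w'$. Hence the left side in the lemma has integral at most $Cn\kappa^j$ over $P_D$. Multiply it by $n^{-3}\kappa^{-j/2}$ and sum over $v,n,j$. The sum is integrable, so it is finite almost everywhere on $P_D$. Lemma~\ref{le:smooth} finishes the proof.
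\end{proof}

\begin{lemma}\label{le:energy}
For almost every $\bb$ there are $C,c>0$ such that $R_j^{v,v'}(y)\le C(j+1)$ for all $j,v,v',y$, and $\cE_n(\mu_v)\ge cn$ for all $v$ and all large $n$.
\end{lemma}

\begin{proof}
For $j\ge1$ put
$$\Theta_j^v=\beta\sum_{\substack{a,a'\in\cL_1(v)\\a\ne a'}}\mu_v[a]\,\mu_v[a']\,R_{j-1}^{va,va'}(\tau_{a,a'})\ge0.$$
Lemma~\ref{le:offsets} with $n=1$ shows that $\Theta_j^v=\theta_v+O(\kappa^j)$ for some $\theta_v\ge0$. Sorting pairs by their longest common prefix gives
$$\cE_n(\mu_v)=\sum_{i=0}^{n-1}\sum_{w\in\cL_i(v)}\beta^i\mu_v[w]^2\,\Theta_{n-i}^{vw}+O(1).$$
Recall that $c\le\beta^i\mu_v[w]\le C$. Hence $\cE_n(\mu_v)\le C(n+1)$. In the integral $R_j^{v,v'}(y)$, each cell $A^{-j}Q$ interacts with boundedly many cells. So \eqref{eq:cubes} and the Cauchy--Schwarz inequality give
$$R_j^{v,v'}(y)\le C\bigl(\cE_j(\mu_v)\cE_j(\mu_{v'})\bigr)^{1/2}\le C(j+1).$$

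If all $\theta_v$ vanished, then $\cE_n(\mu_v)$ would be bounded, and \eqref{eq:CS} would give $|K_v|>0$. By Lemma~\ref{le:null} we may therefore assume that $\theta_{v_0}>0$ for some $v_0$. The vertices visited by a $\mu_v$-random path form a finite irreducible Markov chain. For large $n$, its expected number of visits to $v_0$ before time $n/2$ is at least $cn$. This gives the lower bound.
\end{proof}

The last step follows the scheme of Nazarov, Peres and Volberg \cite{NPV}: we find heavily overlapping cylinders and then use self-similarity. Lemma~\ref{le:offsets} keeps the loss logarithmic.

\begin{proof}[Proof of Proposition~\ref{pr:volume}]
Fix $\bb$ as in Lemmas~\ref{le:offsets} and~\ref{le:energy}, a vertex $v$, and a large $n$.

{\bf 1.} For $w\in\cL_t(v)$ let
$$\mathcal C(w)=\{w'\in\cL_t(v):\|\tau_{w,w'}\|\le4\}.$$
We have $\tau_{w,w'}=A^{-1}(\tau_{wa,w'a'}-b_a+b_{a'})$. So $w'a'\in\mathcal C(wa)$ implies $w'\in\mathcal C(w)$, and $\#\mathcal C(wa)\le k\,\#\mathcal C(w)$. Also, if $\omega,\omega'\in Z_v$ and $\psi_n(\pi\omega-\pi\omega')\ne0$, then $\omega'_1\ldots\omega'_t\in\mathcal C(\omega_1\ldots\omega_t)$ for $t=n$, and hence for all $t\le n$.

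Let $\varepsilon>0$ be a small constant, and assume $\varepsilon n\ge1$. Let $\mathcal S$ consist of the words $w$ of length at most $n$ such that $\#\mathcal C(w)>\varepsilon n$ and no proper prefix of $w$ has this property. Their cylinders are disjoint, and $\#\mathcal C(w)\le k\varepsilon n$ for $w\in\mathcal S$. Put $\mu_v(\mathcal S)=\sum_{w\in\mathcal S}\mu_v[w]$.

{\bf 2.} We split $\cE_n(\mu_v)$ according to the first variable $\omega$. Sequences with no prefix in $\mathcal S$ contribute at most $C\varepsilon n$. A word $w\in\mathcal S$ of length $t$ contributes at most
$$C\mu_v[w]\sum_{w'\in\mathcal C(w)}R_{n-t}^{vw,vw'}(\tau_{w,w'}).$$
By Lemma~\ref{le:energy}, the term with $w'=w$ is at most $Cn$. For any $q\in\N$, each other term is at most
$$Cq+\sum_{j\ge q}|\Delta_j^{vw,vw'}(\tau_{w,w'})|.$$
Using Lemma~\ref{le:offsets} for each length $t\le n$, we obtain
$$cn\le\cE_n(\mu_v)\le C\varepsilon n+C\mu_v(\mathcal S)(n+\varepsilon nq)+Cn^4\kappa^q,$$
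with constants independent of $\varepsilon$. Fix $\varepsilon$ so that the first term is at most $cn/2$. Take $q$ of order $\log n$ with $n^4\kappa^q\le1$. It follows that
\begin{equation}\label{eq:mass}
\mu_v(\mathcal S)\ge\delta_n:=c/\log n.
\end{equation}

{\bf 3.} For $w\in\mathcal S$ let $E_w=c_w+5A^{-|w|}B$. This set contains $\pi[w']$ for every $w'\in\mathcal C(w)$. Hence $\pi_*\mu_v(E_w)\ge cn|E_w|$. By Vitali's lemma,
\begin{equation}\label{eq:stack}
\Bigl|\bigcup_{w\in\mathcal S}E_w\Bigr|\le C/n.
\end{equation}

{\bf 4.} Put $a_\ell=\max_v|K_v+2A^{-\ell}B|/\rho_v$. This sequence does not increase. The set $K_v+2A^{-n-\ell}B$ is covered by the union in \eqref{eq:stack} and by the sets
$$c_w+A^{-n}(K_{vw}+2A^{-\ell}B),$$
where $w\in\cL_n(v)$ has no prefix in $\mathcal S$. Such a set has measure at most $\rho_v\mu_v[w]a_\ell$. So \eqref{eq:mass} and \eqref{eq:stack} give
$$a_{\ell+n}\le(1-\delta_n)a_\ell+C/n.$$
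Iterating $\lceil\delta_n^{-1}\log n\rceil$ times, we get $a_\ell\le C(\log n)/n$ for all $\ell\ge Cn(\log n)^2$. For a given large $\ell$, take the largest such $n$. Then $a_\ell\le C(\log\ell)^3/\ell$.
\end{proof}

\section{The number of corrections}\label{sec:corrections}

Take a finite, possibly empty, family of graphs with $\beta_G\le\beta$. Let $\cL$ consist of the empty word and the labels of finite paths in these graphs. The \emph{defect} $\dfc_\cL(w)$ of a word $w$ is the least $d$ for which
$$w=w_1a_1w_2\ldots a_dw_{d+1}$$
with $w_i\in\cL$ and arbitrary letters $a_i$.

\begin{lemma}\label{le:lower}
For almost every $\bb$ and almost every $\zeta\in X$ there is a constant $C$ such that
$$\dfc_\cL(\omega_1\ldots\omega_n)\ge\log_2\log n-C$$
for all $\omega\in\pi^{-1}(\zeta)$ and all $n\ge2$.
\end{lemma}

\begin{proof}
There are at most $C\beta^n$ words $w\in\cL$ of length $n$. For $n\ge2$ the union of their sets $\pi[w]$ has measure at most $C(\log n)^3/n$. For critical graphs this follows from Proposition~\ref{pr:volume}. For the other graphs the measure decays exponentially, by counting.

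Fix an integer $s\ge2$ and put $H_j=2^{s2^j-j}$. Let $E_j$ be the union of the sets $\pi[w_1a_1\ldots a_{j-1}w_j]$, where all $w_i\in\cL$, $|w_i|<H_i$ for $i<j$, and $|w_j|=H_j$. Then
$$|E_j|\le\Bigl(\prod_{i<j}CH_i\Bigr)\frac{C(\log H_j)^3}{H_j}\le C^j(s2^j)^3\,2^{-2s+j-j(j-1)/2}.$$
So $\sum_j|E_j|\le Cs^34^{-s}$, which tends to zero as $s\to\infty$. Hence for almost every $\zeta$ there is an $s$ such that $\zeta$ lies in no $E_j$.

Let $\pi\omega=\zeta$, and decompose $\omega_1\ldots\omega_n$ as in the definition of the defect. Then $|w_j|<H_j$ for all $j$, since the first exception would put $\zeta$ in $E_j$. Thus $n\le\sum_{j\le d+1}H_j\le2^{s2^{d+1}}$, which is the required bound on $d$.
\end{proof}

The matching construction uses the freedom in the timing of corrections. A correction placed anywhere in a window of length $N$ multiplies the number of available control sequences by about $N$. Put $N_j=2^{2^j+j}$.

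\begin{lemma}\label{le:upper}
Let $G$ be critical, and let $z$ be a word which labels no path in $G$. For almost every $\bb$ and almost every $\zeta\in X$ there are $\omega\in\pi^{-1}(\zeta)$, $\eta\in Z_G$ and integers $n_j\in[N_j,3N_j]$ such that $\omega_i=\eta_i$ for all but finitely many $i\notin\bigcup_j(n_j,n_j+|z|]$.
\end{lemma}

Such a word $z$ exists by $(A2)$.

\begin{proof}
Choose $j_0\ge1$ with $N_{j_0}>|z|$, and a vertex $v$. Let $\eta$ have law $\mu_v$. For $j\ge j_0$ let $t_j$ be uniform on the integers in $[N_j,2N_j)$. Take all of these independent. For each $j$, overwrite the positions $(t_j,t_j+|z|]$ of $\eta$ by $z$. Let $\nu$ be the law of the resulting sequence, and let $F$ be the compact set of all possible results.

Let $w$ be a word of length $n$, where $3N_i\le n<3N_{i+1}$ and $i\ge j_0$. Every occurrence of $z$ in a resulting sequence meets an overwritten block, and the windows $(N_j,3N_j]$ are disjoint. So two choices of $(t_j)$ which can both produce the prefix $w$ satisfy $|t_j-t'_j|<|z|$ for $j_0\le j\le i$. Once $(t_j)$ is given, $w$ determines all but at most $(i+1)|z|$ of the first $n$ letters of $\eta$. Hence
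$$\nu[w]\le C\beta^{-n}k^{(i+1)|z|}\prod_{j=j_0}^i\frac{2|z|}{N_j}.$$
Since $N_{i+1}/\prod_{j=j_0}^iN_j=2^{-i^2/2+O(i)}$, the series in Lemma~\ref{le:positive} converges. Therefore $|\pi F|>0$ for almost every $\bb$.

Apply Lemma~\ref{le:steer} to $E=\pi F$ and the graph with one vertex and $k$ loops. It shows that almost every $\zeta\in X$ equals $\pi(w\omega')$ for some word $w$ and some $\omega'\in F$. Put $\omega=w\omega'$. Extend the corresponding $\eta$ backwards in $G$ by $|w|$ letters, and put $n_j=t_j+|w|$ for large $j$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

A \emph{limit measure} of $\omega\in\Omega$ is a weak limit point of the measures $\frac1n\sum_{i<n}\delta_{\sigma^i\omega}$. It is invariant under $\sigma$.

\begin{lemma}\label{le:entropy}
For every $\bb$ and almost every $\zeta\in X$, all limit measures of all $\omega\in\pi^{-1}(\zeta)$ have entropy at least $\log\beta$.
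\end{lemma}

\begin{proof}
By Bowen's theorem \cite[Theorem~2]{Bow}, the set of sequences having a limit measure of entropy at most $t$ has topological entropy at most $t$, in his sense for non-compact sets. For $t<\log\beta$ it can therefore be covered by cylinders $[w]$ with $\sum\beta^{-|w|}$ arbitrarily small. So its image under $\pi$ is null. Let $t\uparrow\log\beta$ along a sequence.
\end{proof}

We next approximate $\Sigma_r$ by subshifts of finite type. Given $r$ and $q\in\N$, call a word of length $q+1$ \emph{allowed} if its cylinder meets $\{\phi\circ\pi\ge r\}$. Let $Y(r,q)$ be the set of sequences all of whose subwords of length $q+1$ are allowed. Let $\varepsilon_q$ be the largest oscillation of $\phi\circ\pi$ on a cylinder of length $q+1$. Then $\varepsilon_q\to0$ and
\begin{equation}\label{eq:sandwich}
\Sigma_r\subset Y(r,q)\subset\Sigma_{r-\varepsilon_q}.
\end{equation}
Regard an allowed word as an edge from its prefix of length $q$ to its suffix of length $q$, labelled by its last letter. The strongly connected components which have an edge are graphs in our sense. We call them the \emph{components} of $Y(r,q)$. For a component $G$, the set $Z_G$ consists of the sequences whose subwords of length $q+1$ are edges of $G$.

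We use the following standard facts \cite{LM,Par,Wal}. Every non-empty subshift has a measure of maximal entropy. The entropy of $Y(r,q)$ is the maximum of $\log\beta_G$ over its components, and each ergodic measure on it is carried by one $Z_G$. Each $Z_G$ has exactly one measure of maximal entropy $\nu_G$, and its support is $Z_G$.

\begin{lemma}\label{le:structure}
Suppose that $r^-<r^+$. Then there are critical graphs $G_1,\ldots,G_p$, $p\ge1$, with pairwise disjoint sets $K_{G_i}$, such that
$$r^+=\max_i\min_{K_{G_i}}\phi.$$
We have $h(r^+)=\log\beta$, and the ergodic measures of maximal entropy of $\Sigma_{r^+}$ are the $\nu_{G_i}$ with $i$ attaining the maximum. The same graphs serve for all utilities sufficiently close to $\phi$.
\end{lemma}

\begin{proof}
Choose $r\in(r^-,r^+)$ and $q$ with $r-\varepsilon_q>r^-$. By \eqref{eq:sandwich}, $Y(r,q)$ has entropy $\log\beta$. Let $G_1,\ldots,G_p$ be its critical components with $Z_{G_i}\subset\Sigma_r$. By the facts above, a subshift of $\Sigma_r$ has entropy $\log\beta$ if and only if it contains some $Z_{G_i}$. Its ergodic measures of maximal entropy are then the corresponding $\nu_{G_i}$.

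Apply this to $\Sigma_s$ for $s\ge r$. Since $Z_{G_i}\subset\Sigma_s$ means $s\le\min_{K_{G_i}}\phi$, we get $p\ge1$, the formula for $r^+$, and the description of the measures. Now let $\|\phi'-\phi\|_\infty<\delta=(r^+-r)/2$. Then $r^+(\phi')>r+\delta$, and $\Sigma_s(\phi')\subset\Sigma_r(\phi)$ for $s\ge r+\delta$. So the same argument applies to $\phi'$.

Suppose that $\pi\omega=\pi\omega'$ with $\omega\in Z_{G_i}$ and $\omega'\in Z_{G_j}$. Choose a word $w$ of length $q$ with $w\omega\in Z_{G_i}$. The codes $w\omega$ and $w\omega'$ give the same first $q+1$ states, so $w\omega'\in\Sigma_r\subset Y(r,q)$. Thus a path of allowed words leads from $G_i$ to $G_j$. By symmetry there is a path back, and $i=j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Fix $\bb$ such that $|K_G|>0$ for all supercritical graphs, and such that Lemmas~\ref{le:null}, \ref{le:lower} and~\ref{le:upper} hold for all admissible graphs, families and words. These are countably many conditions, so almost every $\bb$ will do. By $(A2)$ we have $|X|>0$.

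To obtain $X_0$, remove from $X$ the exceptional sets of Lemmas~\ref{le:lower}, \ref{le:upper} and~\ref{le:entropy}. Consider also the exceptional sets of Lemma~\ref{le:steer} for all $G$, $v_0$ and all sets $E=K_{G'}\cap K_{v_0}$ of positive measure, where $G'$ is a graph. Remove these sets and their preimages under all finite control sequences. We have removed a null set which depends on neither $\phi$ nor $\I$. Fix $\zeta^0\in X_0$ and $\phi$.

{\bf 1.} \emph{Some trajectory has $\liminf\phi(x_n)\ge r^-$.}
By \eqref{eq:sandwich}, each subshift $Y_q=Y(r^--1/q,q)$ has a supercritical component. Deleting the last letter takes allowed words of $Y_{q+1}$ to allowed words of $Y_q$. So for each component $G'$ of $Y_{q+1}$ there is a component $G$ of $Y_q$ with $Z_{G'}\subset Z_G$. By K\"onig's lemma there are supercritical components $G^q$ of $Y_q$ with
$$X\supset K_{G^1}\supset K_{G^2}\supset\cdots.$$
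All these sets have positive measure. In particular, $K_{G^{q+1}}$ meets $K_{v_0}$ in positive measure for some vertex $v_0$ of $G^q$.

By Lemma~\ref{le:steer} and the choice of $X_0$, we can steer $\zeta^0$ into $K_{G^1}$. We can then steer into $K_{G^2}$ without leaving $K_{G^1}$, and so on. On $K_{G^q}$ we have $\phi\ge r^--1/q-\varepsilon_q$. So this trajectory has $J_\I(x)\ge r^-$ for every ideal.

{\bf 2.} \emph{For $r>r^-$ there is $c>0$ such that, for every trajectory, the set $S=\{i:\phi(x_i)<r\}$ satisfies $S(n)\ge c\log\log n$ for large $n$.}
Choose $q$ with $r-\varepsilon_q>r^-$. All components of $Y(r,q)$ have $\beta_G\le\beta$. Let $\cL$ be the set of words they define, as in Section~\ref{sec:corrections}.

In the code $\omega$, mark the first $q$ letters. Mark $\omega_{i+q}$ as well whenever $\omega_i\ldots\omega_{i+q}$ is not an edge of a component. Every run of unmarked letters belongs to $\cL$. If $i\notin S$, then $\omega_i\ldots\omega_{i+q}$ is allowed. A path of allowed words has fewer than $k^q$ edges outside the components. Therefore
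$$\dfc_\cL(\omega_1\ldots\omega_n)\le q+S(n)+(S(n)+1)k^q,$$
and Lemma~\ref{le:lower} proves the claim.

If $\I$ satisfies $(I^-)$, then $S\notin\I$, so $J_\I(x)\le r$. Letting $r\downarrow r^-$ and using Step~1, we obtain part $(1)$ together with an optimal process.

{\bf 3.} \emph{If $\I$ satisfies $(I^+)$, then $V_\I\le r^+$.}
Let $J_\I(x)>r$. The set $\{i:\phi(x_i)<r\}$ belongs to $\I$, so it has lower density zero. Hence some limit measure of the code gives mass zero to the open set $\{\phi\circ\pi<r\}$. This measure is invariant, so it is carried by $\Sigma_r$. Lemma~\ref{le:entropy} gives $h(r)\ge\log\beta$, and so $r\le r^+$.

{\bf 4.} \emph{If $\I$ satisfies $(I^+)$, then $r^+$ is attained.}
By Step~1 we may assume that $r^-<r^+$. Let $G$ be a graph attaining the maximum in Lemma~\ref{le:structure}. Let $x$ be the trajectory whose code is given by Lemma~\ref{le:upper}.

If $\omega$ and $\eta$ agree on $[i,i+q)$, then $\dist(x_i,K_G)\le2^{1-q}$. So for each $\varepsilon>0$ the set
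\begin{equation}\label{eq:excursions}
\{i:\dist(x_i,K_G)\ge\varepsilon\}
\end{equation}
is covered by a finite set and finitely many translates of $\{n_j\}$. Since $\log n_{j+1}/\log n_j\to2$, each translate belongs to $\I$. Hence $J_\I(x)\ge\min_{K_G}\phi=r^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turnpike}]
Take $\bb$ and $\zeta^0$ as in the preceding proof. By Lemma~\ref{le:structure}, $T^\star$ is the union of the sets $K_{G_i}$ with $i$ attaining the maximum. With Lemma~\ref{le:null} this proves $(1)$.

Let $x$ be as in $(2)$. For every $r<r^+$ the set $\{i:\phi(x_i)<r\}$ has density zero. So every limit measure of the code is carried by $\Sigma_{r^+}$. By Lemma~\ref{le:entropy} it is a measure of maximal entropy, and hence its image under $\pi$ is carried by $T^\star$. Thus a closed set disjoint from $T^\star$ is visited with density zero, and $\Gamma_{\I_d}(x)\subset T^\star$.

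If the measure of maximal entropy $\nu$ is unique, then it is the only limit measure. So the empirical measures of $x$ converge to $\pi_*\nu$. Every open ball centred in $T^\star$ is then visited with positive lower density, and $\Gamma_{\I_d}(x)=T^\star$.

Fix $r\in(r^-,r^+)$. Since $\phi>r$ near $T^\star$, Step~2 above proves $(3)$. Step~4 proves $(4)$, because $K_G\subset T^\star$ and the set \eqref{eq:excursions} has counting function $O(\log\log n)$.

The set of $\phi$ with $r^-<r^+$ is open by the continuity of $r^\pm$. By Lemma~\ref{le:structure}, uniqueness means that exactly one index maximizes $\min_{K_{G_i}}\phi$. This is an open condition. It is dense because the sets $K_{G_i}$ are disjoint, so we can raise $\phi$ slightly on one maximizing set and leave it unchanged on the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
We may assume that $b_1,\ldots,b_k$ are distinct. Let $G$ have one vertex and loops labelled $1,\ldots,\beta$. The defect of a word is then the number of its letters greater than $\beta$, so Lemma~\ref{le:lower} gives the lower bound. For the upper bound apply Lemma~\ref{le:upper} with the one-letter word $z=k$. At most $\log_2\log_2n$ indices $j$ satisfy $N_j\le n$.
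\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gap}]
If $r^-<r^+$, then a critical graph exists by Lemma~\ref{le:structure}. This proves the second assertion.

Conversely, suppose that $\beta$ is the spectral radius of a non-negative integer matrix. Passing to an irreducible block, we get a strongly connected multigraph with spectral radius $\beta$. It has at least $\beta$ edges. In this proof we do not normalize $\bb$. Put $\Gamma=2\|A\|+3$. Choose a point $z_v\in\R^m$ for each vertex so that
$$\|(Az_v-z_{v'})-(Az_{v_1}-z_{v_1'})\|>\Gamma\quad\text{whenever }(v,v')\ne(v_1,v_1').$$
A generic choice, enlarged by a large factor, has this property because $A$ and $A\pm\mathrm{Id}$ are invertible. For each edge from $v$ to $v'$ take a control value at distance less than $1$ from $Az_v-z_{v'}$. Add one more value at distance greater than $\Gamma$ from all the points $Az_v-z_{v'}$. Then $k>\beta$, and these conditions define a non-empty open set of $\bb$. Let $\phi(x)=-\min_v\|x-z_v\|$.

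If the code of a process follows a path $v_1,v_2,\ldots$, then $\|x_n-z_{v_n}\|\le1$ for all $n$. Conversely, suppose that $\|x_n-z_v\|\le2$ and $\|x_{n+1}-z_{v'}\|\le2$. Then $u_n$ is within $\Gamma-1$ of $Az_v-z_{v'}$, so it belongs to an edge from $v$ to $v'$. Hence for $-2\le r\le-1$ the subshift $\Sigma_r$ is the set of infinite edge paths, and its entropy is $\log\beta$. Thus $r^-\le-2$ and $r^+\ge-1$.
\end{proof}

\end{document}
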